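\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\T}{^{\sf T}}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\DI}{\mathrm{DI}}
\newcommand{\LIN}{\mathrm{LIN}}
\newcommand{\MI}{\mathrm{MI}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\begin{frontmatter}

\title{The Price of Linear Control Laws in Ellipsoidal Min-Max Differential Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A min-max differential inequality describes robust forward invariant tubes without reference to a control law. We determine how much this freedom is worth for tubes with nondegenerate ellipsoidal cross-sections, continuous-time linear dynamics, and symmetric compact convex control and disturbance sets $U$ and $W$. If some controller can enforce such a tube, then a law that is linear in the state and the disturbance enforces the same tube against $\rho W$, $0<\rho<1$, with controls in $12\,d(U)(1-\rho)^{-3/4}U$. Here, $d(U)$ is the Banach--Mazur distance from $U$ to the ball. For every $U$ and every $\rho\in[1/2,1)$, this factor is optimal in the worst case up to an absolute constant. The state dimension and the shape of $W$ do not enter, and the disturbance term can be replaced by a switching state feedback. For ellipsoidal $U$, we also obtain a pair of matrix inequalities that certifies every such tube for the sets $1.82\,U$ and $W/2$. Without the disturbance term, these inequalities can lose a factor $\sqrt{n_x}$ in state dimension $n_x$, even if the nondegenerate tube is redesigned.
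\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec::intro}

Tube-based model predictive control (MPC) plans a set-valued trajectory, in which a feedback controller can keep the state whatever the disturbance does~\cite{Langson2004,Houska2025}. Two approximations are usually made in order to compute such a robust forward invariant tube (RFIT). Its cross-sections are taken from a finite-dimensional family, and so is the control law. Ellipsoids combined with linear state feedback are a common choice, both in invariant set design~\cite{Boyd1994,Abedor1996,Dinh2026} and in MPC~\cite{Parsi2022,Buerger2026}.

Villanueva, Quirynen, Diehl, Chachuat and Houska~\cite{Villanueva2017} proposed to dispense with the second approximation. Their min-max differential inequality (DI) constrains the support function of the tube, and lets the control be chosen separately in each direction. For ellipsoidal cross-sections they pass to a sufficient matrix inequality, in the spirit of ellipsoidal calculus~\cite{Kurzhanski1997}; see also~\cite{Villanueva2017b,Feng2020}. This step uses one contraction matrix and one set of multipliers for all directions. When the input matrix is constant, choosing the contraction amounts to choosing a linear gain. One may therefore ask which ellipsoidal tubes the min-max DI admits beyond those of linear laws, and whether a fixed parameterization can recover them.

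Related comparisons are available in other settings. In the absence of disturbances, bang-bang control produces the largest invariant ellipsoid of a given shape~\cite{Hu2003}, and invariance under a saturated single-input law has an exact description by linear matrix inequalities (LMIs)~\cite{Hu2002}. Nonlinear feedback can outperform linear feedback in quadratic stabilization~\cite{Petersen1985} and in peak-to-peak control~\cite{Stoorvogel1995}. In two-stage robust optimization, the worst-case loss of affine policies grows with the dimension~\cite{Bertsimas2012}. It is also classical that a switching term rejects matched disturbances~\cite{Gutman1979}, and such terms have been combined with MPC~\cite{Rubagotti2011}. We are not aware of an earlier bound on the gap between the min-max DI and a parameterized control law when both the control and the disturbance are bounded.

This paper determines that gap up to an absolute constant, for linear dynamics, symmetric constraints and nondegenerate ellipsoids. The relevant laws are linear in the state and in the disturbance, and they can be implemented as a linear state feedback plus a switching term. We show that i) the worst-case extra control authority they need, when a fraction $\rho\in[1/2,1)$ of the disturbance is retained, is of exact order $d(U)(1-\rho)^{-3/4}$; and ii) for ellipsoidal $U$, adding a disturbance gain to the matrix inequality of~\cite{Villanueva2017} makes it necessary as well as sufficient, up to small dimension-free factors. In this sense, cancelling part of the disturbance accounts for all that nonlinear feedback can add when $U$ is an ellipsoid.

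Sect.~\ref{sec::problem} sets up the comparison and Sect.~\ref{sec::price} states the main result. The matrix inequalities are given in Sect.~\ref{sec::MI} and applied to MPC in Sect.~\ref{sec::MPC}. Sect.~\ref{sec::case} shows on an example that the disturbance gain is needed, and Sect.~\ref{sec::conclusion} concludes. The longer proofs are in the appendices.

\paragraph*{Notation and preliminaries}
The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. For a symmetric matrix $P$ we write $P[z]:=z\T Pz$, and $|z|_Q:=Q[z]^{1/2}$ if $Q\succ0$. The support function of a compact set $Z$ is $V[Z](c):=\max_{z\in Z}c\T z$. Sums of sets are Minkowski sums, and $Z$ is symmetric if $Z=-Z$. For $Q\succeq0$,
\[
\E(Q):=\{Q^{\frac12}v\mid |v|\le1\},\quad \E(q,Q):=q+\E(Q).
\]
For a symmetric convex body $U\subset\R^{m}$, the Banach--Mazur distance to the ball is
\[
d(U):=\min\{d\mid \exists R\succ0:\ \E(R)\subseteq U\subseteq d\,\E(R)\}.
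\]
It equals $1$ for ellipsoids and $\sqrt m$ for boxes, and it never exceeds $\sqrt m$~\cite{Tomczak1989}.

We use the S-lemma~\cite{Boyd1994} in the following form. If $P_1[z]>0$ for some $z$, and $P_1[z]\ge0$ implies $P_0[z]\ge0$, then $P_0\succeq lP_1$ for some $l\ge0$.

\section{Problem Formulation}
\label{sec::problem}

The system of interest is
\begin{equation}
\label{eq::ODE}
\dot x(t)=Ax(t)+Gu(t)+w(t),
\end{equation}
with $u(t)\in U\subset\R^{n_u}$ and $w(t)\in W\subset\R^{n_x}$.

\begin{assumption}
\label{ass::sets}
The sets $U$ and $W$ are nonempty, compact, convex and symmetric, and $U$ has interior points.
\end{assumption}

\begin{assumption}
\label{ass::tube}
The tube is $Y(t)=\E(q(t),Q(t))$, where $q$ and $Q$ are Lipschitz on $[t_1,t_2]$ and $Q(t)\succ0$.
\end{assumption}

Both assumptions are in force throughout. The set $W$ may be flat. Our benchmark is a weak notion of invariance, which even allows the controller to know the future disturbance.

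\begin{definition}
The tube $Y$ is enforceable for $(U,W)$ if, for all $t$, all $x(t)\in Y(t)$ and all measurable $w$ with values in $W$, some measurable $u$ with values in $U$ achieves $x(t')\in Y(t')$ for all $t'\in[t,t_2]$.
\end{definition}

At a time where $\dot Q$ exists, put
\[
N:=\tfrac12\big(\dot Q-AQ-QA\T\big).
\]
For the centered tube $\E(Q)$, the min-max DI of~\cite[Sect.~3]{Villanueva2017} reads
\begin{equation}
\label{eq::DI}
\forall c\ne0,\quad V[W](c)\le V[U](G\T c)+\frac{N[c]}{|c|_Q}.
\end{equation}
We call this condition $\DI(U,W)$. Its counterpart for the law $u=-Kx-Lw$ is
\begin{gather}
\forall c\ne0,\quad V[(I-GL)W](c)\le\frac{c\T(N+GKQ)c}{|c|_Q},\label{eq::LINa}\\
K\E(Q)+LW\subseteq U.\label{eq::LINb}
\end{gather}
We say that $\LIN(U,W)$ holds if some $K,L\in\R^{n_u\times n_x}$ satisfy \eqref{eq::LINa}--\eqref{eq::LINb}. The next lemma records what the two conditions mean. Its second part is the min-max construction of~\cite{Gutman1979}, and shows that $w$ need not be measured.

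\begin{lemma}
\label{lem::meaning}
\begin{enumerate}
\item If $Y$ is enforceable for $(U,W)$, then $\DI(U,W)$ holds for a.e.\ $t$.
\item Let $\dot q=Aq+Gu_x$, and let $u_x,K,L$ be measurable functions satisfying \eqref{eq::LINa} and $u_x+K\E(Q)+LW\subseteq U$ for a.e.\ $t$. Then the state feedback
\begin{equation}
\label{eq::feedback}
\begin{aligned}
u\in\ &u_x-K(x-q)\\
&-\argmax_{\nu\in LW}\,(x-q)\T Q^{-1}G\nu
\end{aligned}
\end{equation}
has values in $U$ on the tube, for a.e.\ $t$. Closed-loop solutions exist, and those starting in $Y$ remain in $Y$.
\end{enumerate}
\end{lemma}
\begin{pf}
See Appendix~\ref{app::meaning}.
\end{pf}

If $W$ is an ellipsoid, the last term in \eqref{eq::feedback} is a weighted unit-vector control. The quantity studied in this paper is the following.

\begin{definition}
For $\rho\in(0,1]$, the price of linear laws $\mathcal P(U,\rho)$ is the infimum of all $\gamma>0$ such that
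\[
\DI(U,W)\ \Longrightarrow\ \LIN(\gamma U,\rho W)
\]
for every $n_x$ and all $A$, $G$, $W$, $Q\succ0$ and $\dot Q$.
\end{definition}

The same tube appears on both sides of the implication, so its cost and its feasibility with respect to state constraints are unchanged.

\begin{remark}
\label{rem::measurable}
The results below are proved at a fixed time. The conditions they impose on the gains and multipliers are closed, jointly with the data $(Q,\dot Q)$. By the measurable selection theorem~\cite[Ch.~8]{Aubin1990}, solvability for a.e.\ $t$ yields solutions that are measurable in $t$.
\end{remark}

\section{Characterization of the Price of Linear Control Laws}
\label{sec::price}

The main result determines the price for each individual control set, jointly with its dependence on $\rho$.

\begin{theorem}
\label{thm::price}
Consider system~\eqref{eq::ODE} under Assumptions~\ref{ass::sets} and~\ref{ass::tube}.
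\begin{enumerate}
\item For all $\rho\in(0,1)$,
\[
\mathcal P(U,\rho)\le 12\,\frac{d(U)}{(1-\rho)^{3/4}}.
\]
\item For all $\rho\in[\frac12,1)$,
\[
\mathcal P(U,\rho)\ge\frac1{20000}\,\frac{d(U)}{(1-\rho)^{3/4}}.
\]
This bound is witnessed by a constant tube in a system with at most $2n_u+1$ states.
\end{enumerate}
\end{theorem}
\begin{pf}
See Appendices~\ref{app::upper} and~\ref{app::lower}.
\end{pf}

The constants have not been optimized. Since $\mathcal P(U,\cdot)$ is nondecreasing, we can read off the following cases.

\begin{corollary}
For fixed $\rho\in[\frac12,1)$, the price is bounded independently of all dimensions if $U$ is an ellipsoid, and it is of order $\sqrt{n_u}$ if $U$ is a box. For every $U$, including an interval, $\mathcal P(U,1)=\infty$.
\end{corollary}

The two sets thus play different roles. The geometry of $U$ determines the price, whereas no distance from $W$ to an ellipsoid is paid. The reason is that the left side of \eqref{eq::DI} is convex in $c$, while the right side need not be. For ellipsoidal $U$, convexity forces $V[W]$ below a sum of two Euclidean seminorms. The gain $L$ then comes from a regularized least-squares problem, and the exponent $3/4$ results from balancing its two weights.

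\begin{remark}
If $W=\{0\}$ and $U$ is an ellipsoid, there is no loss at all: Lemma~\ref{lem::factor} shows that $\DI(U,W)$ implies $\LIN(U,W)$ with $L=0$. For a single input, compare~\cite{Hu2002,Hu2003}.
\end{remark}

\section{Ellipsoidal Tubes via Matrix Inequalities}
\label{sec::MI}

Condition \eqref{eq::LINa} is still semi-infinite. This section replaces it by matrix inequalities, with better constants for moderate $\rho$. Let $A_K:=A-GK$. For $R,\Omega\succeq0$, we say that $\MI(R,\Omega)$ holds if there are $K$, $L$, $\lambda\ge0$ and $\theta\in(0,1)$ with
\begin{gather}
\begin{pmatrix}
\dot Q-A_KQ-QA_K\T-\lambda Q&\ (I-GL)\Omega^{\frac12}\\
\Omega^{\frac12}(I-GL)\T&\lambda I
\end{pmatrix}\succeq0,\label{eq::MIa}\\
\frac{KQK\T}{1-\theta}+\frac{L\Omega L\T}{\theta}\preceq R.\label{eq::MIb}
\end{gather}
For $\lambda>0$, inequality \eqref{eq::MIa} is equivalent to
\begin{equation}
\label{eq::ODEform}
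\begin{aligned}
\dot Q\succeq\ &A_KQ+QA_K\T+\lambda Q\\
&+\lambda^{-1}(I-GL)\Omega(I-GL)\T.
\end{aligned}
\end{equation}
Once the nonlinearity terms are dropped, the inequality of~\cite[Sect.~4]{Villanueva2017} is \eqref{eq::ODEform} with $L=0$ and $KQK\T\preceq R$. Its contraction $S$ corresponds to $K=-R^{\frac12}S\T Q^{-\frac12}$, and its multiplier to $1/\lambda$.

The first part of the next theorem is routine. The second is a converse.

\begin{theorem}
\label{thm::MI}
Consider system~\eqref{eq::ODE} under Assumptions~\ref{ass::sets} and~\ref{ass::tube}.
\begin{enumerate}
\item If $W\subseteq\E(\Omega)$, any solution of $\MI(R,\Omega)$ satisfies \eqref{eq::LINa} and $K\E(Q)+LW\subseteq\E(R)$.
\item Let $U=\E(R)$. Put $\rho_*:=1$ if $W$ is an ellipsoid and $\rho_*:=\sqrt3/2$ otherwise. For $0<\rho<\rho_*$, let
\begin{equation}
\label{eq::gamma}
\gamma:=\frac12+\frac{\rho_*+2\rho}{2\sqrt{\rho_*^2-\rho^2}}.
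\end{equation}
Then $\DI(U,W)$ implies $\MI(\gamma^2R,\Omega)$ for some $\Omega$ with $\rho W\subseteq\E(\Omega)$.
\item For every $\rho\in(\sqrt3/2,1]$, there is a system with two states and a polytope $W$ for which the implication in Part~2 fails for all $\gamma$.
\end{enumerate}
\end{theorem}
\begin{pf}
See Appendix~\ref{app::MI}.
\end{pf}

At $\rho=\frac12$, formula \eqref{eq::gamma} gives $\gamma<1.82$ in general and $\gamma<1.66$ for ellipsoidal $W$. For a general control set, one applies Part~2 to $d(U)\E(R)\supseteq U$, which multiplies $\gamma$ by $d(U)$.

\begin{remark}
If $W=\E(Q_w)$, one can take $\Omega=\rho^2Q_w$, because decreasing $\Omega$ preserves \eqref{eq::MIa}--\eqref{eq::MIb}. For other sets $W$, the enclosure constructed in the proof depends on the tube, so $\Omega$ should be a decision variable.
\end{remark}

\begin{remark}
For ellipsoidal $W$, formula \eqref{eq::gamma} grows like $(1-\rho)^{-1/2}$. The exponent $3/4$ in Theorem~\ref{thm::price} is therefore caused by non-ellipsoidal disturbance sets. We do not determine the best exponent for ellipsoidal $W$.
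\end{remark}

\section{Tube-Based MPC with a Suboptimality Bound}
\label{sec::MPC}

Let $\hat x$ be the measured state, $F_x$ a state constraint set and $\ell$ a stage cost on sets. With $Y=\E(q,Q)$, Theorem~\ref{thm::MI} suggests the optimal control problem
\begin{equation}
\label{eq::OCP}
\begin{aligned}
J(U,W):=\inf\ &\int_{t_1}^{t_2}\ell(Y(t))\,\mathrm dt\\
\text{s.t.}\ \ &\hat x\in Y(t_1),\quad Y(t)\subseteq F_x,\\
&\dot q=Aq+Gu_x,\quad u_x\in U,\\
&\MI(R_u,\Omega),\quad W\subseteq\E(\Omega),\\
&\E(u_x,R_u)\subseteq U.
\end{aligned}
\end{equation}
All decision variables are measurable functions of time, and the last three lines hold a.e. As in~\cite{Villanueva2017}, the constraints are local in time, so the size of a discretization is linear in the horizon. The inclusion $W\subseteq\E(\Omega)$ is a finite set of LMIs when $W$ is an ellipsoid or a polytope given by its vertices. Problem~\eqref{eq::OCP} is not convex as written, and the bound below concerns its global value.

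Let $J^*(U,W)$ be the value obtained when the last two lines of \eqref{eq::OCP} are replaced by the requirement that $Y$ be enforceable for $(U,W)$.

\begin{corollary}
Let Assumptions~\ref{ass::sets} and~\ref{ass::tube} hold, let $U=\E(R)$, and take $\rho,\gamma$ as in Part~2 of Theorem~\ref{thm::MI}. Then
\[
J\big((1+\gamma)U,\rho W\big)\le J^*(U,W)\le J(U,W).
\]
\end{corollary}
\begin{pf}
A feasible tube of \eqref{eq::OCP} is enforceable by Theorem~\ref{thm::MI}(1) and Lemma~\ref{lem::meaning}(2). Conversely, an enforceable tube satisfies $\DI(U,W)$ a.e. Theorem~\ref{thm::MI}(2) and Remark~\ref{rem::measurable} give $\MI(R_u,\Omega)$ with $R_u=\gamma^2R$ and $\rho W\subseteq\E(\Omega)$. Finally, $\E(u_x,R_u)\subseteq(1+\gamma)U$. \qed
\end{pf}

\begin{remark}
For nonlinear systems with constant input matrix, the construction in~\cite{Villanueva2017} bounds the deviation from the central path by a system of the form~\eqref{eq::ODE}, with time-varying data and with $W$ a sum of two ellipsoids. Theorems~\ref{thm::price}(1) and~\ref{thm::MI}(2) apply to that system at each time. They do not measure the loss caused by bounding the nonlinearity, and they do not cover a state-dependent $G$.
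\end{remark}

\section{Case Study}
\label{sec::case}

Consider a lossless system, such as an undamped chain of springs and masses, which is driven and disturbed through the same channel. Thus $n_x\ge2$, $A=-A\T$, $G=g$ is a unit vector, $U=[-r,r]$ and $W=\E(gg\T)$.

Every constant ball has $N=0$, so it satisfies the min-max DI if $r\ge1$. For $r>1$ it also satisfies $\MI(r^2,gg\T)$, with
\[
K=0,\quad L=g\T,\quad\lambda=0,\quad\theta=r^{-2}.
\]

Now impose $L=0$ and reduce the disturbance set to $\rho W$. For the unit ball, \eqref{eq::LINa} becomes $\rho|g\T c||c|\le(g\T c)(Kc)$. Approaching a unit vector $c\perp g$ from both sides of $g^\perp$ gives $Kc\ge\rho$ and $Kc\le-\rho$. Hence no gain works, whatever the values of $r$ and $\rho>0$.

Redesigning the tube does not restore a dimension-free bound. Let $Q(t)\succ0$ be a locally Lipschitz solution of \eqref{eq::ODEform} on $[0,\infty)$, with $L=0$, $KQK\T\le r^2$ and $\Omega\succeq\rho^2gg\T$. With $b:=(g\T Q^{-1}g)^{1/2}$ we have $|Kg|\le rb$, and therefore
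\begin{align*}
\frac{\mathrm d}{\mathrm dt}\log\det Q&\ge-2rb+\lambda n_x+\frac{\rho^2b^2}{\lambda}\\
&\ge2\big(\rho\sqrt{n_x}-r\big)b.
\end{align*}
If $Q$ is bounded, then $b$ is bounded away from zero and $\det Q$ is bounded above. This forces $r\ge\rho\sqrt{n_x}$. For $\rho=1$, the inequality without $L$ thus needs $\sqrt{n_x}$ times the control authority that suffices for the min-max DI.

\section{Conclusions}
\label{sec::conclusion}

For linear dynamics with symmetric constraints, we have compared the nondegenerate ellipsoidal solutions of the min-max DI with the tubes of laws that are linear in the state and the disturbance. For $\rho\in[\frac12,1)$, the worst-case price of such laws is of exact order $d(U)(1-\rho)^{-3/4}$. For an ellipsoidal control set, two matrix inequalities recover every such tube up to small constant factors in $U$ and $W$, and the associated controller is a linear state feedback plus a switching term. Asymmetric constraints, state-dependent input matrices and other cross-sections remain to be studied.

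\appendix

\section{Proof of Lemma~\ref{lem::meaning}}
\label{app::meaning}

\paragraph*{Part 1}
Fix $c\ne0$ and a time $t<t_2$ at which $q$ and $Q$ are differentiable. Start from $x(t)=q+Qc/|c|_Q$, and apply a constant $w\in W$ with $c\T w=V[W](c)$. Every admissible control gives
\[
c\T\dot x\ge c\T Ax+V[W](c)-V[U](G\T c).
\]
Some control achieves $c\T x(t')\le c\T q(t')+|c|_{Q(t')}$ for $t'\ge t$, with equality at $t$. Letting $t'\downarrow t$ in the difference quotients yields
\[
V[W](c)\le V[U](G\T c)+\frac{N[c]}{|c|_Q}+c\T(\dot q-Aq).
\]
The last term is odd in $c$ and the others are even. Averaging over $\pm c$ gives \eqref{eq::DI}.

\paragraph*{Part 2}
The control constraint follows from the symmetry of $K\E(Q)+LW$. The same inclusion shows that $K$ and $LW$ are essentially bounded. The closed loop is then a differential inclusion with linear growth and nonempty compact convex values, measurable in $t$ and upper semicontinuous in $x$. It therefore has solutions~\cite[\S7]{Filippov1988}.

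Along a solution, put $c=Q^{-1}(x-q)$ and $\sigma=|c|_Q$. The maximizer $\nu$ in \eqref{eq::feedback} satisfies $c\T G\nu\ge c\T GLw$. For $\sigma>0$, \eqref{eq::LINa} thus gives
\begin{align*}
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\sigma^2
&=-c\T(N+GKQ)c+c\T(w-G\nu)\\
&\le(\sigma^{-1}-1)\,c\T(N+GKQ)c.
\end{align*}
The last factor is nonnegative by \eqref{eq::LINa}, since $0\in W$. Hence $\sigma$ cannot increase while $\sigma\ge1$. \qed

\section{Normalization and Auxiliary Lemmas}
\label{app::aux}

The conditions $\DI$, $\LIN$ and $\MI$ are invariant under linear changes of the state and input coordinates. When $U$ is an ellipsoid, we may therefore assume at a fixed time that $Q=I$ and that $U$ is the unit ball. With $B:=G\T$ and the seminorm $h:=V[W]$, condition \eqref{eq::DI} becomes
\begin{equation}
\label{eq::norm}
\forall z,\quad |z|\,h(z)\le N[z]+|z||Bz|.
\end{equation}

The first lemma is a form of the spectral factorization of quadratic matrix polynomials that are positive semidefinite on a half-line; see~\cite{Ando} for related inequalities. We include a direct proof.

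\begin{lemma}
\label{lem::factor}
Let $P$ be symmetric and $P[z]+|z||Bz|\ge0$ for all $z$. Then there is a matrix $S$ with $\|S\|\le1$ and $P[z]+(Bz)\T Sz\ge0$ for all $z$.
\end{lemma}
\begin{pf}
Apply the minimax theorem to $\Tr(PX)+\Tr(S\T BX)$ over $\|S\|\le1$ and $X\succeq0$, $\Tr X=1$. It remains to prove
\[
\Tr(PX)+\Tr H\ge0,\quad H:=(XB\T BX)^{\frac12},
\]
and by continuity we may take $X\succ0$. Let $f_i$ be an orthonormal eigenbasis of $X^{-\frac12}HX^{-\frac12}$, with eigenvalues $m_i\ge0$, and put $z_i:=X^{\frac12}f_i$. Then $X=\sum_iz_iz_i\T$, $H=\sum_im_iz_iz_i\T$ and
\[
|Bz_i|=|HX^{-1}z_i|=m_i|z_i|.
\]
Hence $\Tr(PX)+\Tr H=\sum_i(P[z_i]+|z_i||Bz_i|)\ge0$. \qed
\end{pf}

The second lemma is where the convexity of $h$ is used.

\begin{lemma}
\label{lem::chord}
Let $h$ be a seminorm with $|z|h(z)\le P[z]+|z||Bz|$ for all $z$, and let $|z_0|=1$. For all $v$ and all $r>0$ with $r\ge|v|$,
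\[
h(v)\le|Bv|+r|Bz_0|+\frac{P[v]+(r^2-|v|^2)P[z_0]}{r}.
\]
\end{lemma}
\begin{pf}
By continuity, assume $r>|v|$. The equation $|v+sz_0|=r$ has roots $s_-<0<s_+$. Let $s$ be the random variable with values $s_\pm$ and mean zero. Then $\mathbb Es^2=-s_-s_+=r^2-|v|^2$, and so $\mathbb E|s|\le r$. By convexity,
\[
h(v)\le\mathbb E\,h(v+sz_0)\le\mathbb E|B(v+sz_0)|+\frac{\mathbb EP[v+sz_0]}{r}.
\]
Use the triangle inequality in the first term and expand the second. \qed
\end{pf}

The third lemma is the standard triangle inequality for factorization through a Hilbert space~\cite{Tomczak1989}. We write $\|s\|_U:=V[U](s)$.

\begin{lemma}
\label{lem::BM}
Let finitely many matrices $T_i$ and numbers $a_i>0$ satisfy $\|s\|_U\le\sum_i|T_is|$ and $|T_is|\le a_i\|s\|_U$ for all $s$. Then $d(U)\le a:=\sum_ia_i$.
\end{lemma}
\begin{pf}
Let $R:=a^{-1}\sum_iT_i\T T_i/a_i$. Then $R[s]\le\|s\|_U^2$, and $\|s\|_U^2\le a^2R[s]$ by the Cauchy--Schwarz inequality. Thus $\E(R)\subseteq U\subseteq a\,\E(R)$. \qed
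\end{pf}

\section{Proof of Theorem~\ref{thm::price}, Part 1}
\label{app::upper}

If $\E(R)\subseteq U\subseteq d(U)\E(R)$, then $\DI(U,W)$ implies $\DI(d(U)\E(R),W)$. It is therefore enough to treat an ellipsoid $U$, and we assume \eqref{eq::norm}. Let $\epsilon:=1-\rho$. We seek $K,L$ with
\begin{gather}
\forall z,\quad\rho|z|\,h(z-L\T Bz)\le N[z]+(Bz)\T Kz,\label{eq::goal1}\\
\|K\|+\max_{|y|\le1}h(L\T y)\le12\,\epsilon^{-3/4}.\label{eq::goal2}
\end{gather}
These conditions imply $\LIN(12\epsilon^{-3/4}U,\rho W)$. In Steps S1--S3 we assume that $N[z]+|z||Bz|>0$ for $z\ne0$. Step S4 removes this assumption.

\paragraph*{S1 (Bounds on $h$)}
Lemma~\ref{lem::factor} gives $K_0$ with $\|K_0\|\le1$ such that the quadratic form $N_0[z]:=N[z]+(Bz)\T K_0z$ is nonnegative. Since $N[z]\le N_0[z]+|z||Bz|$,
\begin{equation}
\label{eq::N0}
|z|\,h(z)\le N_0[z]+2|z||Bz|.
\end{equation}
The minimum $m$ of the right side on the unit sphere is positive. Replacing $(N,B,h,L)$ by $(N/m,B/m,h/m,mL)$ leaves \eqref{eq::goal1}--\eqref{eq::goal2} unchanged, so we assume $m=1$. Let $z_0$ be a minimizer. From $|v|^2\le N_0[v]+2|v||Bv|$ we get
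\begin{equation}
\label{eq::vbound}
|v|\le N_0[v]^{\frac12}+2|Bv|.
\end{equation}

Fix $v$ and put $g:=h(v)-2|Bv|$. We have $g\le r+N_0[v]/r$ for every $r>0$. For $r\ge|v|$ this follows from Lemma~\ref{lem::chord}, applied to \eqref{eq::N0} and $z_0$. For $r<|v|$ it follows from $g|v|\le N_0[v]$. Minimizing over $r$ yields
\begin{equation}
\label{eq::hilbert}
h(v)\le2|Bv|+2N_0[v]^{\frac12}.
\end{equation}
Next we claim that, for all $r\ge0$,
\begin{equation}
\label{eq::radial}
r\,h(v)\le2r|Bv|+N_0[v]+2\max\{r^2-|v|^2,0\}.
\end{equation}
This is clear if $g\le0$ or $r\le|v|$. Otherwise, let $\vartheta:=|v|/r<1$. Combining $N_0[v]\ge g|v|$ and $N_0[v]\ge g^2/4$ with weights $\vartheta$ and $1-\vartheta$ gives
\begin{align*}
rg-N_0[v]&\le(1-\vartheta)\big((1+\vartheta)rg-g^2/4\big)\\
&\le(1-\vartheta)(1+\vartheta)^2r^2\le2(r^2-|v|^2).
\end{align*}

\paragraph*{S2 (The gains and their size)}
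Let $\eta:=\sqrt\epsilon/4$ and $\beta:=2/\sqrt\epsilon$, and define
\[
L:=\beta B(I+\eta N_0+\beta B\T B)^{-1},\quad K:=K_0+\frac2\eta L.
\]
Given $z$, put $e:=L\T Bz$ and $v:=z-e$. Then
\begin{equation}
\label{eq::normal}
(I+\eta N_0)e=\beta B\T Bv.
\end{equation}
Multiplying by $e\T$ gives
\[
|e|^2+\eta N_0[e]=\beta(Be)\T(Bz-Be)\le\tfrac\beta4|Bz|^2.
\]
The left side is nonnegative, so $|Be|\le|Bz|$. Together with \eqref{eq::hilbert}, this shows that
\[
|e|\le\frac{|Bz|}{\sqrt2\,\epsilon^{1/4}},\quad
h(e)\le\Big(2+\frac{2\sqrt2}{\sqrt\epsilon}\Big)|Bz|.
\]
The matrix $L\T$ vanishes on the orthogonal complement of the range of $B$. The left side of \eqref{eq::goal2} is therefore at most
\[
1+4\sqrt2\,\epsilon^{-3/4}+2+2\sqrt2\,\epsilon^{-1/2}\le12\,\epsilon^{-3/4}.
\]

\paragraph*{S3 (Invariance)}
Multiplying \eqref{eq::normal} by $v\T$ gives
\begin{equation}
\label{eq::cross}
v\T e+\eta\,v\T N_0e=\beta|Bv|^2.
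\end{equation}
The right side of \eqref{eq::goal1} equals $\Pi:=N_0[z]+\frac2\eta z\T e$. Substituting $z=v+e$ and using \eqref{eq::cross}, we find
\begin{equation}
\label{eq::Pi}
\Pi=N_0[v]+N_0[e]+\frac8{\sqrt\epsilon}|e|^2+\frac{16}\epsilon|Bv|^2.
\end{equation}
We now bound the terms of \eqref{eq::radial} for $r=|z|$. By \eqref{eq::cross},
\begin{align*}
2(|z|^2-|v|^2)&=2|e|^2+4\beta|Bv|^2-4\eta\,v\T N_0e\\
&\le2|e|^2+\tfrac8{\sqrt\epsilon}|Bv|^2+\tfrac\epsilon4N_0[v]+N_0[e],
\end{align*}
and the last expression is nonnegative. By \eqref{eq::vbound},
\begin{align*}
2|z||Bv|&\le2\big(N_0[v]^{\frac12}+2|Bv|+|e|\big)|Bv|\\
&\le\tfrac\epsilon2N_0[v]+|e|^2+\big(\tfrac2\epsilon+5\big)|Bv|^2.
\end{align*}
Inserting both estimates into \eqref{eq::radial} gives
\[
|z|\,h(v)\le(1+\epsilon)N_0[v]+N_0[e]+3|e|^2+\tfrac{15}\epsilon|Bv|^2.
\]
By \eqref{eq::Pi}, the right side is at most $(1+\epsilon)\Pi$. Since $\rho(1+\epsilon)\le1$, this proves \eqref{eq::goal1}.

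\paragraph*{S4 (The non-strict case)}
Apply S1--S3 to $N+\iota I$ with $\iota>0$. Composing $L$ with the orthogonal projection onto the span of $W$ does not affect \eqref{eq::goal1}--\eqref{eq::goal2}. After this modification, \eqref{eq::goal2} bounds $K$ and $L$ uniformly in $\iota$, because $W$ contains a ball of its span. Any limit point as $\iota\downarrow0$ satisfies both conditions for $N$. \qed

\section{Proof of Theorem~\ref{thm::price}, Part 2}
\label{app::lower}

Write $d:=d(U)$ and $\epsilon:=1-\rho$. Choose input coordinates in which
\[
|s|/d\le\|s\|_U\le|s|.
\]
We give two examples satisfying $\DI(U,W)$. In the first (S1), $\LIN(\gamma U,\rho W)$ forces $\gamma\ge d/20$, which proves the claim for $10^{-4}\le\epsilon\le\frac12$. In the second (S2--S3), it forces $\gamma\ge d\,\epsilon^{-3/4}/150$ for $\epsilon\le10^{-4}$. The idea that a linear splitting forces a norm to be nearly Euclidean is familiar from the complemented subspaces theorem~\cite{Lindenstrauss1971}.

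In both examples, the input constraint says that
\begin{equation}
\label{eq::input}
|Q^{\frac12}K\T s|+\rho V[W](L\T s)\le\gamma\|s\|_U
\end{equation}
for all $s\in\R^{n_u}$.

\paragraph*{S1 (Dependence on $U$)}
Take $n_x=n_u$, $Q=I$, $A=-I$, $G=4I$ and $W=\E(I)+4U$. Then $N=I$, and \eqref{eq::DI} holds with equality. Condition \eqref{eq::LINa} for $\rho W$ implies
\[
4\rho\|s-4L\T s\|_U\le|s|+4|K\T s|.
\]
Consequently,
\[
\rho\|s\|_U\le\tfrac14|s|+|K\T s|+4\rho|L\T s|.
\]
By \eqref{eq::input} and the choice of coordinates, the three terms are at most $d/4$, $\gamma$ and $4\gamma$ times $\|s\|_U$. Lemma~\ref{lem::BM} gives $\rho d\le d/4+5\gamma$, so $\gamma\ge d/20$.

\paragraph*{S2 (The second example)}
Let $\epsilon\le10^{-4}$ and set
\[
\sigma:=16\sqrt\epsilon,\quad\delta:=100\sqrt\epsilon\le1,\quad\xi:=\epsilon/d.
\]
Write $c=(a,y,s)\in\R\times\R^{n_u}\times\R^{n_u}$, and define
\begin{gather*}
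Q[c]:=a^2+\delta|y|^2+\xi^2|s|^2,\\
N[c]:=Q[c]+|y+s|^2,\qquad G\T c:=\sigma s.
\end{gather*}
This $N$ belongs to the constant tube $\E(Q)$ for $A:=-NQ^{-1}$. Let $W:=W_0+GU$, where
\[
W_0:=\{w\mid |w\T c|\le N[c]\ \text{whenever}\ |c|_Q=1\}.
\]
Assumption~\ref{ass::sets} and $\DI(U,W)$ hold by construction.

For $|y|\le1$ and $a=\pm(1-\delta|y|^2)^{1/2}$, the vector $c_*:=(a,y,0)$ has $|c_*|_Q=1$. The point
\[
w_*:=(1-|y|^2)\,Qc_*+2\,(0,y,y)
\]
lies in $W_0$. Indeed, if $c'=(a',y',s')$ and $|c'|_Q=1$, then
\[
|w_*\T c'|\le1-|y|^2+2|y||y'+s'|\le N[c'].
\]

\paragraph*{S3 (Testing the linear law)}
Suppose that $\LIN(\gamma U,\rho W)$ holds. We may assume $\gamma\le d\,\epsilon^{-3/4}$, since otherwise there is nothing to prove. Write
\[
\sigma L\T s=(f_0,f_1,f_2),\quad Q^{\frac12}K\T s=(k_0,k_1,k_2).
\]
These components are linear in $s$, and $|k_i|\le\gamma\|s\|_U$ by \eqref{eq::input}.

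Fix $s$ with $|s|^2=\epsilon$, and test \eqref{eq::LINa} for $\rho W$ at $c=(a,y,s)$, with $a,y$ as in S2. Both sides are nonnegative and $|c|_Q\ge1$, so the denominator can be dropped. With $f:=(f_0,f_1,f_2)$, we obtain
\begin{align*}
&\rho\,w_*\T(c-f)+\rho\sigma\|s-f_2\|_U\\
&\quad\le1+\xi^2\epsilon+|y+s|^2+\sigma\big(k_0a+\sqrt\delta\,k_1\T y+\xi k_2\T s\big),
\end{align*}
where
\begin{align*}
w_*\T c&=1+|y|^2+2y\T s,\\
w_*\T f&=(1-|y|^2)(af_0+\delta y\T f_1)+2y\T(f_1+f_2).
\end{align*}
Averaging over the two signs of $a$ removes $f_0$ and $k_0$. With
\[
p:=2\rho(f_1+f_2)+\sigma\sqrt\delta\,k_1,
\]
the result is, for all $|y|\le1$,
\begin{align*}
&\rho\sigma\|s-f_2\|_U-\rho\delta(1-|y|^2)\,y\T f_1-y\T p\\
&\quad\le\epsilon\big(2+|y|^2+2y\T s+\xi^2+\sigma\xi\gamma\big)\le4\epsilon.
\end{align*}
The last step uses $2y\T s\le0.02$, $\xi\le10^{-4}$ and $\sigma\xi\gamma\le16\epsilon^{3/4}\le0.016$.

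Let $y$ range over the spheres of radius $0$, $1$ and $\frac12$, in this order. This yields
\[
\rho\sigma\|s-f_2\|_U\le4\epsilon,\quad|p|\le4\epsilon,\quad\tfrac38\rho\delta|f_1|\le6\epsilon.
\]
Solving the definition of $p$ for $f_2$, we conclude that
\begin{align*}
\rho\|s\|_U&\le\rho\|s-f_2\|_U+\rho|f_2|\\
&\le\frac{4\epsilon}\sigma+2\epsilon+\frac{16\epsilon}\delta+\frac{\sigma\sqrt\delta}2|k_1|\\
&\le0.43\,|s|+80\,\epsilon^{3/4}|k_1|.
\end{align*}
The resulting inequality is homogeneous in $s$, so it holds for all $s$. Lemma~\ref{lem::BM} gives $\rho d\le0.43\,d+80\,\epsilon^{3/4}\gamma$, and hence $\gamma\ge d\,\epsilon^{-3/4}/150$. \qed

\section{Proof of Theorem~\ref{thm::MI}}
\label{app::MI}

For Part~1, evaluate \eqref{eq::MIa} at $(c,-\omega)$ with $|c|_Q=|\omega|=1$. This gives
\[
c\T(I-GL)\Omega^{\frac12}\omega\le c\T(N+GKQ)c,
\]
and maximizing over $\omega$ yields \eqref{eq::LINa}. By the Cauchy--Schwarz inequality, \eqref{eq::MIb} gives $|Q^{\frac12}K\T s|+|\Omega^{\frac12}L\T s|\le|R^{\frac12}s|$ for all $s$, which implies the stated inclusion.

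Part~2 is proved in Steps S1--S3, starting from \eqref{eq::norm}. Part~3 is proved in Step S4.

\paragraph*{S1 (A family of multipliers)}
For $\tau>0$, let
\[
N_\tau:=N+\frac\tau2I+\frac1{2\tau}B\T B,
\]
so that $|z|h(z)\le N_\tau[z]$. Let $\nu=\nu(\tau)\ge0$ be the smallest eigenvalue of $N_\tau$. Let $\Lambda(\tau)$ be the set of all $l\ge0$ with
\[
\forall z,\quad\rho_*^2h(z)^2\le2lN_\tau[z]-l^2|z|^2.
\]
It is a closed convex subset of $[0,2\nu]$. We show that it is not empty.

If $W=\E(Q_w)$, then $N_\tau[z]\ge\omega\T Q_w^{\frac12}z$ whenever $|\omega|\le|z|$. The S-lemma gives $l\ge0$ with
\[
2N_\tau[z]-2\omega\T Q_w^{\frac12}z\ge l(|z|^2-|\omega|^2)
\]
for all $z,\omega$. If $l>0$, the choice $\omega=Q_w^{\frac12}z/l$ shows that $l\in\Lambda(\tau)$. If $l=0$, then $Q_w=0$ and again $l\in\Lambda(\tau)$.

For general $W$, let $|v|=1$ and $p:=N_\tau[v]-\nu\ge0$. Apply Lemma~\ref{lem::chord} with $P=N_\tau$, with $B$ replaced by $0$, and with $z_0$ an eigenvector for $\nu$. It gives $h(v)\le\nu r+p/r$ for all $r\ge1$. If $p\ge\nu$, minimizing over $r$ yields $h(v)^2\le4\nu p$. If $p<\nu$, the choice $r=1$ yields $h(v)^2\le\nu^2+3\nu p$. In both cases,
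\[
h(v)^2\le\nu^2+4\nu p=4\nu N_\tau[v]-3\nu^2.
\]
Multiplying by $\rho_*^2=\frac34$ shows that $\frac32\nu\in\Lambda(\tau)$.

\paragraph*{S2 (The enclosure)}
Put
\[
\mu:=\frac{\rho}{\sqrt{\rho_*^2-\rho^2}},\quad\kappa:=1+\mu^2,
\]
so that $\kappa\rho^2/\rho_*^2=\mu^2$. We claim that some $\lambda\ge0$ satisfies
\begin{equation}
\label{eq::Omega}
\begin{gathered}
\forall z,\quad\rho^2h(z)^2\le\Omega[z],\\
\text{where}\quad\Omega:=2\lambda N-\lambda^2I+\mu^2B\T B.
\end{gathered}
\end{equation}
Let $T_-$ and $T_+$ be the sets of $\tau>0$ for which $\Lambda(\tau)$ meets $[0,\kappa\tau]$ and $[\kappa\tau,\infty)$, respectively. They cover $(0,\infty)$. They are closed in $(0,\infty)$, because $\Lambda$ is locally bounded and has a closed graph. Since $2\nu(\tau)/\tau\to1<\kappa$ as $\tau\to\infty$, the set $T_-$ is not empty.

If $T_+$ is not empty, connectedness gives $\tau\in T_-\cap T_+$, and so $\kappa\tau\in\Lambda(\tau)$. Multiplying the corresponding inequality by $\rho^2/\rho_*^2$ gives \eqref{eq::Omega} with $\lambda=\mu^2\tau$. If $T_+$ is empty, then $\rho_*^2h(z)^2\le2\kappa\tau N_\tau[z]$ for all $\tau>0$. Letting $\tau\downarrow0$ gives \eqref{eq::Omega} with $\lambda=0$.

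In both cases, $\Omega\succeq0$ and $\rho W\subseteq\E(\Omega)$.

\paragraph*{S3 (The gains)}
Let $k:=\frac12(1+\sqrt{1+\mu^2})$. Then $4k(k-1)=\mu^2$, and \eqref{eq::gamma} reads $\gamma=k+\mu$. With $N_1:=2N-\lambda I$, we have
\[
D(z):=N_1[z]+2k|z||Bz|\ge0.
\]
To see this, let $|z|=1$ and $b:=|Bz|$. If $2(k-1)b\ge\lambda$, then \eqref{eq::norm} gives $N_1[z]\ge-2b-\lambda\ge-2kb$. Otherwise $\lambda>0$, and $\Omega\succeq0$ gives $N_1[z]\ge-\mu^2b^2/\lambda\ge-2kb$.

Since $\Omega[z]\le\lambda D(z)+\mu^2|Bz|^2$, every $\omega\in\R^{n_x}$ satisfies
\[
2|\omega||\Omega^{\frac12}z|\le D(z)+\lambda|\omega|^2+2\mu|\omega||Bz|.
\]
Put $\zeta:=(\sqrt{\gamma k}\,z,\sqrt{\gamma\mu}\,\omega)$. The Cauchy--Schwarz inequality gives $k|z|+\mu|\omega|\le|\zeta|$, and hence
\[
N_1[z]+\lambda|\omega|^2+2\omega\T\Omega^{\frac12}z+2|\zeta||Bz|\ge0.
\]
By Lemma~\ref{lem::factor} in the variable $\zeta$, there is $S=(S_1\ \,S_2)$ with $\|S\|\le1$ such that
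\begin{equation}
\label{eq::joint}
N_1[z]+\lambda|\omega|^2+2\omega\T\Omega^{\frac12}z+2(Bz)\T S\zeta\ge0
\end{equation}
for all $z,\omega$. With $\dagger$ denoting the pseudoinverse, define
\[
K:=\sqrt{\gamma k}\,S_1,\quad L:=-\sqrt{\gamma\mu}\,S_2(\Omega^{\frac12})^\dagger,\quad\theta:=\frac\mu\gamma.
\]
Apply \eqref{eq::joint} to the orthogonal projection of $\omega$ onto the range of $\Omega$, whose norm is at most $|\omega|$. This gives
\[
N_1[z]+2z\T GKz+2z\T(I-GL)\Omega^{\frac12}\omega+\lambda|\omega|^2\ge0,
\]
which is \eqref{eq::MIa}. Moreover,
\[
\frac{KK\T}{1-\theta}+\frac{L\Omega L\T}\theta\preceq\gamma^2(S_1S_1\T+S_2S_2\T)\preceq\gamma^2I.
\]
This proves Part~2.

\paragraph*{S4 (The threshold)}
Take $G=0$, $Q=I$, $A=-\operatorname{diag}(1,p)$ with $p>1$, and
\[
W:=\operatorname{conv}\big\{\pm(1,0),\ \pm(0,2\sqrt{p-1})\big\}.
\]
For $|c|=1$, the value $N[c]=1+(p-1)c_2^2$ is at least $|c_1|$ and at least $2\sqrt{p-1}\,|c_2|$. Thus \eqref{eq::DI} holds.

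If $\rho W\subseteq\E(\Omega)$, then \eqref{eq::MIa} requires $\lambda>0$ and $\Omega\preceq2\lambda N-\lambda^2I$. The diagonal entries give $\rho^2\le2\lambda-\lambda^2$ and $4\rho^2(p-1)\le2\lambda p$, so that
\[
2\rho^2(1-1/p)\le\lambda\le1+\sqrt{1-\rho^2}.
\]
For $\rho>\sqrt3/2$ and large $p$, the left side exceeds $\frac32$ while the right side is below $\frac32$. This is a contradiction. \qed

\end{document}
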